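# Stochastic R₀ Functions without Equicoercivity and Sharp Growth of the Expected Residual

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Chen proved that, when the function in a stochastic nonlinear complementarity problem is equicoercive, the expected residual is coercive exactly when that function is a stochastic $R_0$ function. For each of the two implications, we replace equicoercivity by a necessary and sufficient condition. Necessity refers to validity on all subsets of the orthant, for all distributions in one direction and for all equivalent distributions in the other. For semialgebraic functions and positive densities on open semialgebraic sets, we strengthen coercivity to a growth bound. In particular, let the function be continuous, semialgebraic, and affine in a nondegenerate Gaussian vector, with $n$ decision variables. Then the stochastic $R_0$ property, coercivity, and growth at least as fast as a positive power of the $(n-1)$-fold iterated logarithm are equivalent. The number $n-1$ is optimal for every $n\ge2$, even for polynomials of degree at most four with one random variable.

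**Keywords** Stochastic nonlinear complementarity problem · Expected residual minimization · Stochastic $R_0$ function · Coercivity · Semialgebraic function

## 1 Introduction

Let $\mathcal P$ be a probability distribution on a Borel set $\Omega\subseteq R^m$, and let $F:R^n_+\times\Omega\to R^n$. The *stochastic nonlinear complementarity problem* (SNCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x,\omega)\ge0,\qquad x^TF(x,\omega)=0,\qquad \omega\in\Omega. \tag{1}$$

One vector rarely serves all realizations. The *expected residual minimization* (ERM) formulation of Chen and Fukushima [1] therefore replaces (1) by

$$\min_{x\in R^n_+} f_1(x):=E[r(x,\omega)^2],\qquad r(x,\omega):=\|\min(x,F(x,\omega))\|. \tag{2}$$

Using the Fischer–Burmeister (FB) function or the penalized FB function instead of the minimum gives objectives $f_2$ and $f_3$. For some positive constants $c_1,c_2,c_3$ (see [2, Eq. (4)]),

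$$c_1f_1\le f_2\le c_2f_1,\qquad c_3f_1\le f_3. \tag{3}$$

Thus every lower bound for $f_1$ passes to $f_2$ and $f_3$.

For $F$ affine in $x$, Fang, Chen and Fukushima [3] used stochastic $R_0$ matrices to characterize nonemptiness and boundedness of ERM solution sets and to obtain error bounds. Zhang and Chen [2, Theorem 2.1] proved that, if $F$ is *equicoercive*, then $f_1$ is coercive if and only if $F$ is a *stochastic $R_0$ function*. Later work treats special classes. Luo and Lu [4] studied solution sets and error bounds under stochastic $P$-type conditions, and Che, Qi and Wei [5] studied stochastic $R_0$ tensors.

For general $F$, the theorem in [2] is the closest result known to us. It gives no rate of growth, and its hypothesis is restrictive: even $F(x,\omega)=x+\omega$ with Gaussian $\omega$ is not equicoercive. We improve it in three ways.

(i) The stochastic $R_0$ property implies coercivity, for every distribution on $\Omega$ and on every subset of $R^n_+$, if and only if $F$ has no *oscillating sequence* (Theorem 2.1). This condition involves no probability, and it holds for all functions definable in an o-minimal structure. Proposition 2.2 gives the exact condition for the reverse implication to hold on all subsets and for all distributions equivalent to $\mathcal P$. Together, these results contain the theorem of [2].

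(ii) Let $F$ be a semialgebraic stochastic $R_0$ function, continuous in $x$, and let $\mathcal P$ have a positive density on an open semialgebraic set. Theorem 3.1 bounds the level sets of $f_1$ in terms of the probabilities of small balls. For large $\|x\|$ and some $\alpha>0$, it gives $f_1(x)\ge\|x\|^\alpha$ if the density decays at most polynomially, and
$$f_1(x)\ge(\log_{n-1}\|x\|)^\alpha$$
if the density is Gaussian. Here $\log_j$ is the $j$-fold iterated logarithm, and $\log_0t=t$. The number of logarithms cannot be reduced.

(iii) In the setting of (ii), suppose that $\Omega=R^m$, that $\omega$ has moments of all orders, and that $F$ is affine in $\omega$. Then the full equivalence of [2] holds for the given distribution, without equicoercivity (Theorem 3.2).

Several of our tools have earlier sources. Oscillating sequences are modeled on the independent sequences of Rosenthal [6], and the proof of Theorem 2.1 uses a discrete version of the limit random measure of Aldous [7]. The finite Vapnik–Chervonenkis (VC) dimension of definable families was recently applied to sample average approximation in [8]. Integrals of globally subanalytic functions are described in [9], but that class does not contain the Gaussian density. Towers of exponentials also occur in Łojasiewicz inequalities for Pfaffian functions [10], where their height depends on the Pfaffian chain. Here the height depends only on the number of decision variables.

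Section 2 proves (i), and Sect. 3 proves (ii) and (iii). Section 4 shows that the Gaussian bound is sharp and that the converse implication needs restrictions.

We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max(z,0)$, and $\langle l,u\rangle=\{l,\dots,u\}$. A sequence $\{x^k\}_{k\ge1}\subseteq R^n_+$ is *escaping* if $\|x^k\|\to\infty$. A function is *coercive* on $\mathcal D\subseteq R^n_+$ if it tends to $\infty$ along every escaping sequence in $\mathcal D$. Two distributions are *equivalent* if they have the same null sets. For $p>0$, put $f^{(p)}(x)=E[r(x,\omega)^p]$, so that $f_1=f^{(2)}$. There is one standing assumption.

**Assumption A1** For every $x\in R^n_+$, the function $F(x,\cdot)$ is Borel measurable.

**Remark 1.1** Expectations may equal $+\infty$. Continuity in $x$ is assumed only where stated. If $F(\cdot,\omega)$ is continuous a.e., then each $f_i$ is lower semicontinuous by the Fatou lemma. If $f_i$ is also coercive and finite somewhere, its set of minimizers is nonempty and compact.

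## 2 Coercivity of ERM without Equicoercivity

We first recall two definitions from [2], for a set $\mathcal D\subseteq R^n_+$.

**Definition 2.1** (See [2]) $F$ is a *stochastic $R_0$ function* on $\mathcal D$ if the following holds. Whenever an escaping sequence in $\mathcal D$ satisfies $\limsup_k\|(-F(x^k,\omega))_+\|<\infty$ a.e., some index $i$ satisfies
$$\mathcal P\{\omega:\limsup_k\min(x_i^k,F_i(x^k,\omega))=\infty\}>0.$$

**Definition 2.2** (See [2]) $F$ is *equicoercive* on $\mathcal D$ if the following holds for every escaping sequence in $\mathcal D$, every $i$, and each sign. If $\pm F_i(x^k,\omega^k)\to\infty$ for some points $\omega^k$ in the support of $\mathcal P$, then along some subsequence $\pm F_i(x^k,\omega)\to\infty$ on a set of positive probability.

**Lemma 2.1** *$F$ is a stochastic $R_0$ function on $\mathcal D$ if and only if no escaping sequence in $\mathcal D$ satisfies*
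$$\sup_k r(x^k,\omega)<\infty\quad\text{a.e.} \tag{4}$$

*Proof* Since $x_i\ge0$, the negative part of $\min(x_i,F_i)$ is $(-F_i)_+$. The premise in Definition 2.1 thus says that all the sequences $\min(x_i^k,F_i(x^k,\omega))$ are bounded below a.e. Failure of its conclusion says that they are all bounded above a.e. □

The stochastic $R_0$ property alone does not imply coercivity, even for analytic $F$ and compact $\Omega$.

**Example 2.1** Let $n=1$, let $\omega$ be uniform on $[0,1]$, and let
$$F(x,\omega)=-\Big(\sin^2(\pi x\omega)+\frac1{1+x}\Big)^{-1/8}.$$
Then $r=-F$, and $f_1(x)\le2\int_0^1|\sin\pi t|^{-1/2}dt<\infty$ for $x\ge1$. Hence $f_1$ is not coercive.

Suppose that an escaping sequence satisfies (4). Then there are $\varepsilon>0$ and a set $B$ of positive probability such that $\sin^2(\pi x^k\omega)\ge\varepsilon$ on $B$ for all large $k$. However,
$$\mathcal P\{\omega\in B:\sin^2(\pi x\omega)<\varepsilon\}\to \mathcal P\{B\}\,\mathcal P\{\sin^2(\pi\omega)<\varepsilon\}>0\quad\text{as }x\to\infty.$$
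This limit follows from periodicity when $B$ is an interval, and by approximation for general $B$. The contradiction shows that $F$ is a stochastic $R_0$ function on $R_+$.

### 2.1 Oscillating Sequences

**Definition 2.3** An escaping sequence $\{x^k\}$ is *oscillating* if there are finite numbers $b_0\le b_1\le\cdots$ with the following property. For every choice of integers $s_k\in\langle0,k\rangle$, $k\ge1$, some $\omega\in\Omega$ satisfies
$$s_k\le r(x^k,\omega)\le b_{s_k}\qquad\text{for all }k\ge1. \tag{5}$$

The next proposition excludes such sequences for a large class of functions. We refer to [11] for o-minimal structures. Definable functions include the semialgebraic ones and, in a suitable structure, all their finite compositions with $\exp$ and $\log$.

**Proposition 2.1** *Let $F(x,\omega)=G(y(x),\xi(\omega))$, where $y$ is any map into a Euclidean space, $\xi$ is a Borel map into a Euclidean space, and $G$ is definable in an o-minimal expansion of the real field. Then there is no oscillating sequence.*

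*Proof* Suppose that $\{x^k\}$ is oscillating, and fix an integer $j>b_0$. Given $I\subseteq\{j,j+1,\dots\}$, take $s_k=0$ if $k<j$ or $k\in I$, and $s_k=j$ otherwise. By (5), some $\omega$ satisfies
$$\{k\ge j:r(x^k,\omega)\le b_0\}=I.$$
Hence the definable family of sets $\{(x,y):\|\min(x,G(y,z))\|\le b_0\}$, indexed by $z$, cuts out every subset of the infinite set $\{(x^k,y(x^k)):k\ge j\}$. This is impossible, because definable families have finite VC dimension [11, Chap. 5]. □

In particular, the proposition covers every finite sum $\sum_l\xi_l(\omega)F^l(x)$, with no condition on the functions $F^l$.

**Theorem 2.1** *Let $\mathcal D\subseteq R^n_+$.*

(i) *If $F$ is a stochastic $R_0$ function on $\mathcal D$, then every escaping sequence in $\mathcal D$ along which $f_1$ is bounded has an oscillating subsequence.*

(ii) *The following statements are equivalent.*

- (a) *$\mathcal D$ contains no oscillating sequence.*
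- (b) *For every distribution on $\Omega$ and every $\mathcal D'\subseteq\mathcal D$, if $F$ is a stochastic $R_0$ function on $\mathcal D'$, then $f_1$ is coercive on $\mathcal D'$.*

*Proof* (i) Write $r_k=r(x^k,\cdot)$, and suppose that $E[r_k^2]\le M$ for all $k$. By weak compactness and a diagonal argument, we may pass to a subsequence such that, for each integer $l\ge0$,
$$1_{\{l\le r_k<l+1\}}\to\pi_l\quad\text{weakly in }L^2(\mathcal P).$$
We take the $\pi_l$ to be nonnegative Borel functions. They satisfy $\sum_l\pi_l\le1$ a.e. The Markov inequality gives $\sum_{l<j}E[\pi_l]\ge1-M/j^2$, so $\sum_l\pi_l=1$ a.e.

Let $\beta(\omega)=\sup\{l:\pi_l(\omega)>0\}$, with $\sup\emptyset=0$. We claim that $\eta:=\mathcal P\{\beta=\infty\}$ is positive. Otherwise, the Fatou lemma for series gives
$$\liminf_k\mathcal P\{r_k<\beta+1\}=\liminf_k\sum_l\mathcal P\{\beta\ge l,\ l\le r_k<l+1\}\ge\sum_lE[1_{\{\beta\ge l\}}\pi_l]=1.$$
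Along a subsequence, the probabilities $\mathcal P\{r_k\ge\beta+1\}$ are then summable. By the Borel–Cantelli lemma, this subsequence satisfies (4), contrary to Lemma 2.1. The claim follows.

Choose increasing integers $b_j>j$, $j\ge0$, so large that the functions $\sigma_j=\sum_{l=j}^{b_j-1}\pi_l$ satisfy
$$\mathcal P\{\beta=\infty,\ \sigma_j=0\}<2^{-j-2}\eta.$$
The set where all $\sigma_j$ are positive has probability at least $\eta/2$. By inner regularity and the Lusin theorem, it contains a compact set $K$ of positive probability such that every restriction $r_k|_K$ is continuous. For each $j$ and each Borel set $B\subseteq K$ of positive probability,
$$\lim_k\mathcal P\{\omega\in B:j\le r_k(\omega)<b_j\}=E[1_B\sigma_j]>0. \tag{6}$$

We now choose $k_1<k_2<\cdots$ so that all the sets
$$K(s_1,\dots,s_l)=\{\omega\in K:s_i\le r_{k_i}(\omega)\le b_{s_i}\text{ for }i\le l\},\qquad s_i\in\langle0,i\rangle,$$
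have positive probability. Suppose that $k_1,\dots,k_{l-1}$ have been chosen. Apply (6) to the finitely many sets $B=K(s_1,\dots,s_{l-1})$ and to $j\in\langle0,l\rangle$, with $B=K$ when $l=1$. It shows that every sufficiently large $k_l$ works.

For an infinite choice $(s_i)$, the sets $K(s_1,\dots,s_l)$ are nonempty, compact and decreasing. They therefore have a common point, and $\{x^{k_i}\}$ is oscillating.

(ii) Part (i) shows that (a) implies (b). For the converse, let $\{x^k\}\subseteq\mathcal D$ be oscillating. Choose $w_j>0$ with $\sum_{j\ge0}w_j=1$ and $\sum_jw_jb_j^2<\infty$. Let $\zeta_1,\zeta_2,\dots$ be independent random integers with distribution $(w_j)$, and put $s_k=\min(\zeta_k,k)$.

The pairs $(s,\omega)$ satisfying (5) form a Borel subset of $\big(\prod_k\langle0,k\rangle\big)\times\Omega$, and its section over every $s$ is nonempty. By the Jankov–von Neumann theorem [12, Theorem 18.1], such a set has a universally measurable selection $s\mapsto\omega(s)$. Give $\Omega$ the distribution of $\omega(s)$. Then
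$$f_1(x^k)\le\sum_jw_jb_j^2\qquad\text{for all }k,$$
so $f_1$ is not coercive on $\mathcal D'=\{x^k:k\ge1\}$.

Along any fixed infinite set of indices, $\zeta_k$ almost surely takes each value infinitely often. Hence $s_k$, and with it $r(x^k,\omega(s))$, is almost surely unbounded along that set. Every escaping sequence in $\mathcal D'$ uses infinitely many indices. By Lemma 2.1, $F$ is a stochastic $R_0$ function on $\mathcal D'$, and (b) fails. □

**Corollary 2.1** *Suppose that $\mathcal D$ contains no oscillating sequence. Then $F$ is a stochastic $R_0$ function on $\mathcal D$ if and only if $f_1$ is coercive on $\mathcal D$ under every distribution equivalent to $\mathcal P$.*

*Proof* ('Only if' part) The stochastic $R_0$ property depends only on the null sets, so Theorem 2.1 applies.

('If' part) Suppose that an escaping sequence in $\mathcal D$ has $h:=\sup_kr(x^k,\cdot)<\infty$ a.e. Take the distribution whose density with respect to $\mathcal P$ is proportional to $(1+h^2)^{-1}$. It is equivalent to $\mathcal P$ and makes $f_1(x^k)$ bounded. □

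### 2.2 The Reverse Implication

**Proposition 2.2** *For given $\mathcal P$ and $\mathcal D$, the following statements are equivalent.*

- (a) *Every escaping sequence in $\mathcal D$ satisfying (4) has $\liminf_k\operatorname{ess\,sup}r(x^k,\cdot)<\infty$.*
- (b) *For every distribution equivalent to $\mathcal P$ and every $\mathcal D'\subseteq\mathcal D$, if $f_1$ is coercive on $\mathcal D'$, then $F$ is a stochastic $R_0$ function on $\mathcal D'$.*

*Proof* Under (a), an escaping sequence satisfying (4) has a subsequence along which $f_1$ is bounded for every equivalent distribution. Lemma 2.1 then gives (b).

If (a) fails, there is an escaping sequence satisfying (4) such that each set $A_k=\{\omega:r(x^k,\omega)>2^k\}$ has positive probability. Under the equivalent distribution
$$\tfrac12\mathcal P+\sum_{k\ge1}2^{-k-1}\mathcal P\{\,\cdot\mid A_k\},$$
we have $f_1(x^k)\ge2^{k-1}$. Hence (b) fails for $\mathcal D'=\{x^k:k\ge1\}$. □

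**Remark 2.1** These results contain [2, Theorem 2.1]. Let $F$ be equicoercive, and discard the part of $\Omega$ outside the support of $\mathcal P$. Suppose that $\sup_\omega r(x^k,\omega)\to\infty$ along an escaping sequence. Along a subsequence, $\min(x_i^k,F_i(x^k,\omega^k))$ tends to $+\infty$ or to $-\infty$ for a fixed $i$ and suitable $\omega^k$. Equicoercivity gives a further subsequence with $r(x^k,\omega)\to\infty$ on a set of positive probability.

Thus (4) fails, which proves condition (a) of Proposition 2.2. Also, $f_1(x^k)$ is unbounded by the Fatou lemma. This applies to every oscillating sequence, as the choice $s_k=k$ shows. Theorem 2.1(i) then gives the other implication.

## 3 Growth of the ERM Objective for Semialgebraic SNCP

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. Throughout this section, we make the following assumption.

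**Assumption A2** The set $\Omega\subseteq R^m$ is open and semialgebraic, and $\mathcal P$ has a density $\rho$ that is positive Lebesgue-a.e. on $\Omega$. The function $F$ is semialgebraic on $R^n_+\times\Omega$, and $F(\cdot,\omega)$ is continuous for a.e. $\omega$.

We use three standard facts [11, 13].

(S1) Sets defined by first-order formulas in semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

(S2) A real semialgebraic function on $[1,\infty)$ is continuous for large $t$. It is either eventually zero or asymptotic to $ct^q$, with $c\ne0$ and $q$ rational.

(S3) A semialgebraic set of positive Lebesgue measure contains a ball. The image of a semialgebraic subset of $R^l$ under a semialgebraic map into $R^{l+1}$ lies in the zero set of a nonzero polynomial.

For $T\ge1$, let $\mathcal B_T$ be the family of open balls of radius $1/T$ that lie in $\Omega$ and whose centers have norm at most $T$. Define
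$$\psi(T)=\sup_{B\in\mathcal B_T}\frac1{\mathcal P\{B\}},\qquad g(x,T)=\sup_{B\in\mathcal B_T}\ \inf_{\omega\in B}r(x,\omega).$$
If $\mathcal B_T$ is empty, put $\psi(T)=1$ and $g(x,T)=0$.

The admissible centers form a compact set, on which $\mathcal P\{B\}$ is continuous and positive. Hence $1\le\psi(T)<\infty$. The definitions give
$$\mathcal P\{\omega:r(x,\omega)>v\}\ge1/\psi(T)\qquad\text{for }0\le v<g(x,T). \tag{7}$$
Thus $g$ is finite, and it is semialgebraic by (S1). Shrinking a ball about its center shows that $\psi$ and $g$ are nondecreasing in $T$. The function $\psi$ depends only on the distribution and need not be semialgebraic.

The first lemma is a weak form of the preparation theorems for subanalytic functions (cf. [14]). We prove it directly by comparing dominant terms.

**Lemma 3.1** *There are constants $N,L\ge1$ and a finite set $U$ of positive semialgebraic functions on $R^n_+$ with the following property. Whenever $g(x,T)>0$, some $u\in U$ satisfies*
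$$g(x,T)\le LT^Nu(x),\qquad u(x)\le LT^Ng(x,LT). \tag{8}$$

*Proof* The graph of $g$ is described by the signs of finitely many polynomials
$$H_l(x,t,y)=\sum_{i,j=0}^Nc_{lij}(x)t^iy^j,\qquad N\ge1.$$
At each point $(x,t,y)$ of the graph, some $H_l(x,t,\cdot)$ is a nonzero polynomial that vanishes at $y$. Otherwise all signs would stay constant as $y$ varies slightly, and the graph would contain a vertical segment.

Let $U$ consist of the functions $|c_{li'j'}/c_{lij}|^{1/(j-j')}$ with $j>j'$. Each is given the value $1$ where either coefficient vanishes.

Put $K=(N+1)^2$ and fix $x$. Call $t\ge1$ *exceptional* if, for some $l$, $j$ and $i\ne i'$, the numbers $|c_{lij}(x)|t^i$ and $|c_{li'j}(x)|t^{i'}$ are nonzero and their ratio lies in $[1/K,K]$. Each choice of indices confines $\log t$ to an interval of length at most $2\log K$. Hence there is $L_0\ge1$, independent of $x$, such that every interval $[T,L_0T]$ with $T\ge1$ contains a nonexceptional $t$.

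Take such a $t$, and put $y=g(x,t)\ge g(x,T)>0$. Choose $H_l$ as in the first paragraph. Its terms sum to zero and are not all zero. The largest term in absolute value is therefore at most $K$ times the absolute value of another term. Since $t$ is not exceptional, these two terms have different powers of $y$. Solving their comparison for $y$ gives
$$K^{-1}t^{-N}u(x)\le y\le Kt^Nu(x)$$
for some $u\in U$. Since $g$ is nondecreasing in its second argument, (8) holds with $L=KL_0^N$. □

The second lemma says that $n$ variables cannot produce $n+1$ widely separated scales. It is an elementary counterpart of the classical bound on the rank of a valuation by the transcendence degree.

**Lemma 3.2** *Let $V$ be a finite set of semialgebraic functions on $R^n_+$. There is $C\ge2$ such that no $x\in R^n_+$ and $u_0,\dots,u_n\in V$ satisfy*
$$u_0(x)\ge C,\qquad u_j(x)\ge u_{j-1}(x)^C\quad\text{for }j\in\langle1,n\rangle. \tag{9}$$

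*Proof* Fix a tuple $(u_0,\dots,u_n)$. By (S3), a nonzero polynomial $H$, of degree $d$ say, vanishes at $z=(u_0(x),\dots,u_n(x))$ for every $x$. Order its monomials lexicographically, giving $z_n$ the highest priority and $z_0$ the lowest. Let $z^\mu$ be the leading monomial.

Suppose that (9) holds with $C\ge\max(2,d+1)$. Let $z^\nu$ be another monomial of $H$, and let $j$ be the largest index with $\nu_j\ne\mu_j$, so that $\nu_j<\mu_j$. If $j=0$, then $z^\nu/z^\mu\le1/z_0\le1/C$. If $j\ge1$, then
$$z^\nu/z^\mu\le z_{j-1}^d/z_j\le z_{j-1}^{d-C}\le1/C.$$
For all large $C$, the leading term exceeds the sum of the others in absolute value, contrary to $H(z)=0$. There are finitely many tuples, so one $C$ works for all. □

Now we show that the stochastic $R_0$ property is equivalent to a bound on $\|x\|$ that uses only $n$ values of $g(x,\cdot)$.

**Proposition 3.1** *Under Assumption A2, the following statements are equivalent.*

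- (a) *$F$ is a stochastic $R_0$ function on $R^n_+$.*
- (b) *There is no semialgebraic curve $x:[1,\infty)\to R^n_+$ with*
$$\lim_{t\to\infty}\|x(t)\|=\infty,\qquad\limsup_{t\to\infty}r(x(t),\omega)<\infty\quad\text{a.e.} \tag{10}$$
- (c) *There is $a\ge2$ such that every $x\in R^n_+$ satisfies $\|x\|\le T_n$, where*
$$T_0=a,\qquad T_{j+1}=\big(T_j+g(x,T_j)\big)^a. \tag{11}$$

*Proof* Lemma 2.1, applied to $x^k=x(k)$, shows that (a) implies (b).

Suppose that (c) holds and that $h=\sup_kr(x^k,\cdot)$ is finite a.e. Put $G(T)=\sup_kg(x^k,T)$. By (7), $\mathcal P\{h>v\}\ge1/\psi(T)$ for $0\le v<G(T)$. Hence the nondecreasing function $G$ is finite. Induction in (11) bounds $T_n$ independently of $k$, so $\{x^k\}$ is bounded. Lemma 2.1 gives (a).

It remains to derive (c) from (b). Let $N,L,U$ be as in Lemma 3.1.

*Step 1.* We claim that for every $A\ge2$ there is $S\ge1$ such that
$$\|x\|\ge S\quad\Longrightarrow\quad g(x,T)>ALT^N\ \text{ for some }T\in[1,S]. \tag{12}$$
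Suppose that this fails for some $A$. By (S1), there is a semialgebraic curve with
$$\|x(t)\|\ge t,\qquad g(x(t),T)\le ALT^N\quad\text{for }1\le T\le t. \tag{13}$$
By (b), $\limsup_t r(x(t),\omega)=\infty$ on a set of positive probability. By (S2), this set is the union of the semialgebraic sets
$$W_j=\{\omega\in\Omega:r(x(t),\omega)\ge t^{1/j}\text{ for all }t\ge j\},\qquad j=1,2,\dots.$$
Some $W_j$ has positive measure. By (S3), it contains a ball from $\mathcal B_T$ for some $T$. Then $g(x(t),T)\ge t^{1/j}$ for all $t\ge j$, contrary to (13). This proves the claim.

If (12) holds for $S$, it holds for every larger $S$. The infimum of the admissible values of $S$ is a nondecreasing semialgebraic function of $A$. By (S2), there is $\kappa\ge1$ such that (12) holds with $S=A^\kappa$ for all $A\ge2$.

*Step 2.* Choose $\lambda\ge\kappa$ with $LA^{\kappa N}\le A^\lambda$ for all $A\ge2$. If $\|x\|\ge A^\lambda$, take $T\le A^\kappa$ from (12) and $u$ from (8). The first inequality in (8) gives $u(x)>A$, and the second gives $u(x)\le A^\lambda g(x,A^\lambda)$. Thus, for all $A\ge2$,
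$$\|x\|\ge A^\lambda\quad\Longrightarrow\quad A\le u(x)\le A^\lambda g(x,A^\lambda)\ \text{ for some }u\in U. \tag{14}$$

*Step 3.* Let $C$ be the constant of Lemma 3.2 for $V=U\cup\{\|\cdot\|\}$, and put $a=\max(C^\lambda,2C\lambda)$. Suppose that some $x$ satisfies $\|x\|>T_n$. Note that $T_0\le\cdots\le T_n$.

Set $A_0=C$, so that $A_0^\lambda\le T_0$. Suppose that $j<n$, $A_j\ge2$ and $A_j^\lambda\le T_j$. By (14), there is $u_j\in U$ with
$$A_j\le u_j(x)\le T_j\,g(x,T_j).$$
Put $A_{j+1}=u_j(x)^C$. Then $A_{j+1}\ge2$ and
$$A_{j+1}^\lambda\le\big(T_j+g(x,T_j)\big)^{2C\lambda}\le T_{j+1}.$$
This constructs $u_0,\dots,u_{n-1}$. Finally, $u_n=\|\cdot\|$ satisfies $u_n(x)>T_n\ge A_n=u_{n-1}(x)^C$. Hence (9) holds, which is a contradiction. □

**Theorem 3.1** *Suppose that Assumption A2 holds and that $F$ is a stochastic $R_0$ function on $R^n_+$. For every $p>0$, there is $b\ge1$ such that*
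$$\|x\|\le\Psi^{\circ(n-1)}\Big(\big(2+f^{(p)}(x)\big)^b\Big),\qquad\Psi(t):=\big(t\,\psi(t)\big)^b, \tag{15}$$
*for all $x\in R^n_+$ with $f^{(p)}(x)<\infty$. Here $\Psi^{\circ j}$ is the $j$-fold iterate of $\Psi$.*

*Moreover, put $\delta(\omega)=1+\|\omega\|+1/\operatorname{dist}(\omega,R^m\setminus\Omega)$, where the last term is zero if $\Omega=R^m$.*

(i) *If $\rho\ge c\,\delta^{-q}$ on $\Omega$ for some $c,q>0$, then there is $\alpha>0$ such that $f^{(p)}(x)\ge\|x\|^\alpha$ for all large $\|x\|$.*

(ii) *If $\rho\ge c\exp(-\delta^q)$ on $\Omega$ for some $c,q>0$, then there is $\alpha>0$ such that $f^{(p)}(x)\ge(\log_{n-1}\|x\|)^\alpha$ for all large $\|x\|$. This case includes every nondegenerate Gaussian distribution.*

*Proof* Put $\gamma=2+f^{(p)}(x)$, which we may assume finite. By (7),
$$g(x,T)\le(\gamma\psi(T))^{1/p}.$$
Take $a$ from Proposition 3.1(c). Choose $b\ge1$ so large that, for all $s\ge2$,
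$$\big(a+(s\psi(a))^{1/p}\big)^a\le s^b,\qquad(s+s^{1/p})^a\le s^b.$$
The first inequality gives $T_1\le\gamma^b$. For $t\ge\gamma$, the second, with $s=t\psi(t)$, gives $(t+g(x,t))^a\le\Psi(t)$.

Define $V_1=\gamma^b$ and $V_{j+1}=\Psi(V_j)$. All $V_j$ are at least $\gamma$. Monotonicity of $g$ and induction give $T_j\le V_j$. Hence $\|x\|\le V_n$, which is (15).

For $B\in\mathcal B_T$, we have $\delta\le5T$ on the concentric ball of radius $1/(2T)$. Thus, for a constant $c'$, we have $\psi(T)\le c'T^{m+q}$ in case (i), and $\psi(T)\le c'T^m\exp((5T)^q)$ in case (ii).

In case (i), there is $\nu\ge1$ with $\Psi(t)\le t^\nu$ for $t\ge2$. Then $\|x\|\le\gamma^{b\nu^{n-1}}$, and any positive $\alpha<1/(b\nu^{n-1})$ works.

In case (ii), there is $\nu\ge1$ with $\Psi(t)\le\exp(t^\nu)$ for $t\ge2$. Put $Z_j=2\nu V_j^\nu$. Since $2\nu\le e^\nu\le e^{Z_j/2}$,
$$Z_{j+1}\le2\nu e^{Z_j/2}\le e^{Z_j}.$$
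We also have $\|x\|\le V_n\le Z_n$. For large $\|x\|$, it follows that $\log_{n-1}\|x\|\le Z_1=2\nu\gamma^{b\nu}$. Any positive $\alpha<1/(b\nu)$ works. □

**Remark 3.1** Case (i) includes uniform and truncated normal distributions on bounded boxes. In the traffic model of [2, Example 4.1, Cases 1 and 3], the demand is truncated normal and $F$ is a polynomial. It is a stochastic $R_0$ function by [2, Proposition 3.1]. Hence all three ERM objectives for that model grow at least as fast as a positive power of $\|x\|$.

We next prove two converses in which the distribution stays fixed.

**Theorem 3.2** *Suppose that Assumption A2 holds.*

(i) *Let $\rho$ be bounded, and let $E[\|\omega\|^\varepsilon]<\infty$ for some $\varepsilon>0$. Then $F$ is a stochastic $R_0$ function on $R^n_+$ if and only if $f^{(p)}$ is coercive on $R^n_+$ for every $p>0$.*

(ii) *Let $\Omega=R^m$, let $\omega$ have moments of all orders, and let $F(x,\omega)=F^0(x)+B(x)\omega$. Then $F$ is a stochastic $R_0$ function on $R^n_+$ if and only if $f_1$ is coercive on $R^n_+$.*

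*Proof* ('Only if' parts) These follow from (15).

('If' parts) Suppose that $F$ is not a stochastic $R_0$ function. Proposition 3.1 gives a semialgebraic curve satisfying (10). By (S2), it is continuous on some interval $[t_0,\infty)$.

(i) Put $h(\omega)=\sup_{t\ge t_0}r(x(t),\omega)$. By (10) and continuity in $x$, this function is finite a.e. It is semialgebraic on the set where it is finite. It suffices to find $p>0$ with $E[h^p]<\infty$, since $f^{(p)}$ is then bounded along the curve.

By (S3), there are polynomials $c_j$ with $\sum_{j=0}^lc_j(\omega)h(\omega)^j=0$ a.e. and $c_l\not\equiv0$. A nonzero polynomial vanishes only on a null set, so $l\ge1$. The Cauchy bound for roots gives
$$h\le1+|c_l|^{-1}\sum_{j<l}|c_j|\quad\text{a.e.}$$
The numerator has a finite moment of some positive order. By the Cauchy–Schwarz inequality, it is enough to prove the same for $|c_l|^{-1}$.

This is clear if $c_l$ is constant. Otherwise let $d\ge1$ be its degree, and rotate coordinates so that the coefficient of $\omega_1^d$ is nonzero. Factoring in $\omega_1$ shows that $\{|c_l|\le\eta\}$ meets each line parallel to the first axis in a set of length $O(\eta^{1/d})$, uniformly in the line. Hence, for $s\ge1$ and $0<\eta\le1$,
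$$\mathcal P\{|c_l|\le\eta\}\le\mathcal P\{\|\omega\|>s\}+O(s^{m-1}\eta^{1/d})=O(s^{-\varepsilon}+s^{m-1}\eta^{1/d}).$$
With $s=\eta^{-1/(md)}$, this is $O(\eta^\theta)$, where $\theta=\min(\varepsilon,1)/(md)$. Thus $|c_l|^{-1}$ has finite moments of all positive orders below $\theta$.

(ii) Fix $i$, and write $F_i(x(t),\omega)=v(t)+w(t)^T\omega$, where $v$ and $w$ are semialgebraic. We show that there are $M,q>0$ such that
$$|\min(x_i(t),F_i(x(t),\omega))|\le M(1+\|\omega\|)^q \tag{16}$$
for all $\omega$ and all $t$ beyond a threshold independent of $\omega$. Below, boundedness refers to large $t$. By (S2), each of $x_i(t)$ and $\|w(t)\|$ is bounded or tends to $\infty$.

First, let $x_i(t)\to\infty$. By (10), $v(t)+w(t)^T\omega$ is bounded for a.e. $\omega$. Taking $m+1$ affinely independent such points shows that $v$ and $w$ are bounded. Since $|\min(x_i,F_i)|\le|F_i|$, we get (16).

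Next, let $x_i(t)$ be bounded. Since $|\min(x_i,F_i)|\le x_i+(-F_i)_+$, it suffices to estimate $(-F_i)_+$. By (10), $v(t)+w(t)^T\omega$ is bounded below for a.e. $\omega$. If $w$ is bounded, then $v$ is bounded below, and (16) follows.

The remaining case is that $x_i(t)$ is bounded and $\|w(t)\|\to\infty$. By (S2), $w/\|w\|$ tends to a unit vector $e$, and $v/\|w\|$ tends to some $\ell\in[-\infty,\infty]$. Boundedness below gives $\ell+e^T\omega\ge0$ for Lebesgue-a.e. $\omega\in R^m$, which forces $\ell=\infty$. By (S2) again, $v\ge\|w\|^{1+\tau}$ for some $\tau>0$ and all large $t$. Therefore,
$$(-F_i(x(t),\omega))_+\le\|w\|\,\big(\|\omega\|-\|w\|^\tau\big)_+\le\|\omega\|^{1+1/\tau}.$$

This proves (16) in all cases. All moments of $\omega$ are finite, so $f_1(x(t))$ is bounded for large $t$. Hence $f_1$ is not coercive. □

Combining Theorems 3.1(ii) and 3.2(ii) with (3) gives the Gaussian result.

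**Corollary 3.1** *Let $\omega$ be a nondegenerate Gaussian vector, and let $F(x,\omega)=F^0(x)+B(x)\omega$, where $F^0$ and $B$ are continuous and semialgebraic. For $f=f_1$ or $f=f_2$, the following statements are equivalent.*

- (a) *$F$ is a stochastic $R_0$ function on $R^n_+$.*
- (b) *$f$ is coercive on $R^n_+$.*
- (c) *There is $\alpha>0$ such that $f(x)\ge(\log_{n-1}\|x\|)^\alpha$ for all $x\in R^n_+$ of sufficiently large norm.*

## 4 Sharpness of the Growth Bound and of the Assumptions

The first example shows that $\log_{n-1}$ cannot be replaced by $\log_{n-2}$ in Theorem 3.1(ii) or Corollary 3.1.

**Example 4.1** Let $n\ge2$ and $\omega\sim N(0,1)$. Put
$$y_j=x_j(1+x_n)\quad\text{for }j<n,\qquad y_n=x_n.$$
The map $x\mapsto y$ is a bijection of $R^n_+$, and $x\le y$. Define
$$F_j(x,\omega)=y_{j+1}(y_j-\omega)\quad\text{for }j<n,\qquad F_n(x,\omega)=-y_1.$$
This polynomial map has degree at most four and is affine in $\omega$. It satisfies
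$$r(x,\omega)\ge y_1,\qquad r(x,\omega)\ge y_{j+1}(\omega-y_j)_+\quad\text{for }j<n. \tag{17}$$

Suppose that a sequence satisfies (4). By (17), $y_1^k$ is bounded. If $y_j^k\le M$ for all $k$, choose $\omega>M+1$ at which the supremum in (4) is finite. Then (17) shows that $y_{j+1}^k$ is bounded. By induction, $\{y^k\}$ is bounded, and so is $\{x^k\}$. Hence $F$ is a stochastic $R_0$ function on $R^n_+$.

For $t\ge4$, let $x(t)$ be the point with $y_1=t$ and $y_{j+1}=e^{y_j}$. Then $x_j(t)\le1$ for $j<n$, and $t=\log_{n-1}x_n(t)$. For $s\ge0$,
$$E[(\omega-s)_+^2]=\frac1{\sqrt{2\pi}}\int_0^\infty z^2e^{-(z+s)^2/2}dz\le\tfrac12e^{-s^2/2}.$$
Since $y_j\ge4$, it follows for $j<n$ that
$$E[\min(x_j,F_j)^2]\le x_j^2+y_{j+1}^2E[(\omega-y_j)_+^2]\le1+\tfrac12e^{2y_j-y_j^2/2}\le2.$$
The last component contributes $t^2$. Therefore,
$$f_1(x(t))\le(\log_{n-1}\|x(t)\|)^2+2(n-1).$$
In particular, $f_1(x(t))/(\log_{n-2}\|x(t)\|)^\alpha\to0$ for every $\alpha>0$. By (3), the same holds for $f_2$.

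This function is not equicoercive. At $\omega=t+1$ we have $F_1(x(t),\omega)=-e^t\to-\infty$, whereas $F_1(x(t),\omega)\to+\infty$ for every fixed $\omega$. Thus [2, Theorem 2.1] does not apply, while Corollary 3.1 proves coercivity with the correct number of logarithms.

The second example shows why the converse implication needs restrictions.

**Example 4.2** Let $n=2$, let $\omega\sim N(0,1)$, and let $d\ge1$ be an integer. Define
$$F(x,\omega)=\big(x_2^d(x_2^2\omega^2-1),\ -x_1\big).$$
Along $x^k=(0,k)$, the residual is eventually zero for every $\omega\ne0$. Hence $F$ is not a stochastic $R_0$ function.

On the other hand, $r\ge x_1$ everywhere. For $x_2\ge1$, we also have $r\ge\frac34x_2^d$ on the event $|\omega|\le1/(2x_2)$, whose probability is at least a positive constant times $1/x_2$. Thus $f^{(p)}$ is coercive for every $p>1/d$, and in particular $f_1$ is coercive.

Consequently, affine dependence on $\omega$ in Theorem 3.2(ii) cannot be relaxed to quadratic dependence. Since $d$ is arbitrary, the condition "for every $p>0$" in Theorem 3.2(i) cannot be replaced by one exponent independent of $F$.

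Finally, let $\omega$ be uniform on $(0,1)$, and take $F(x,\omega)=(x_2(x_2\omega-1),-x_1)$. The same argument, with $\frac12$ in place of $\frac34$, shows that $f_1$ is coercive and that $F$ is not a stochastic $R_0$ function. Hence the assumption $\Omega=R^m$ cannot be dropped from Theorem 3.2(ii).
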